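# Tight limits on guiding a planner with low-order score statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-space planners such as BOX compress past experience into the mean and covariance of the scores of $m$ candidate constraints. We determine the worst-case cost of this compression, and of its extension to joint statistics of any order $r$, when scores record feasibility and every instance is solvable. With only the mean and covariance, every algorithm can be forced to make $(m-1)/20$ planner calls on average where $3/2$ suffice. For general $r$, the best competitive ratio is $\Theta(1+m/r^2)$.

This ratio follows from a finer theorem. Given any bound on the tail of the achievable search time, an explicit sum over its quantiles gives the order of statistics that is necessary and sufficient for a target cost, up to absolute constant factors in order and cost. The lower bounds hold for all randomized algorithms; the matching algorithm is not computationally efficient. With three score levels in place of two, the best ratio becomes $\Theta(m/r)$.

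## 1. Introduction

A task and motion planner runs much faster once some of its decisions, such as a grasp or a base pose, are fixed in advance. Kim, Wang, Kaelbling and Lozano-Pérez (2018) call such a partial assignment a *constraint*. They evaluate a library of $m$ constraints on past problem instances and record the results in a *score matrix*, with one row per instance. Their baseline STATIC ranks constraints by column mean. Their algorithm BOX also uses the column covariance, and revises its ranking after each planner call.

BOX outperforms STATIC in their experiments, which suggests going on to triples of constraints, then quadruples, and so on. Their analysis assumes Gaussian scores, for which higher orders add nothing. However, whether a constraint is feasible is a binary outcome. We therefore ask three questions: (1) how well any algorithm can search from the mean and covariance, (2) how much statistics of order $r$ help, and (3) what order a given domain requires.

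We make the following contributions. The first three concern binary scores and solvable instances.

- We give an example in which three constraints cover every instance, yet any use of the mean and covariance costs $\Omega(m)$ calls. No change of acquisition function or confidence parameter repairs this.
- We show that the best competitive ratio at order $r$ is $\Theta(1+m/r^2)$.
- We determine, up to constant factors, the order required under every tail bound on the search time. We also show that finding a cover of size $k$ in a larger library requires order exactly $k$.
- We show that the best ratio is $\Theta(m/r)$ for three-level scores, and that the $\Omega(m/r^2)$ bound persists for statistics computed from a large enough random training set.

## 2. Related work

Wang, Kim and Kaelbling (2018) and Wang et al. (2024) analyze successors of BOX under a Gaussian process assumption. Lin et al. (2026) also build priors from empirical means and covariances. Our question is what such summaries lose when the scores are not Gaussian.

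When the rows of the score matrix are available, minimizing the time to a feasible constraint is min-sum set cover. The greedy ordering is then a 4-approximation (Feige, Lovász and Tetali, 2004). Chawla et al. (2020) learn good orderings from sampled rows. The obstruction we prove is thus caused by discarding the rows.

The closest mathematical work is approximate inclusion–exclusion, which estimates the probability of a union of $k$ events from intersections of at most $r$ of them. Linial and Nisan (1990) found the threshold $r\approx\sqrt k$. Kahn, Linial and Samorodnitsky (1996) and Buhrman et al. (1999) settled the small-error regime; see also de Wolf (2008). By duality, these lower bounds give two distributions with equal low-order statistics (Bogdanov et al., 2016). Two distributions cannot make search hard, because interleaving their best orderings loses only a factor of two. We need arbitrarily many, each with a different good ordering.

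For optimization from partial information, Downie, Gharesifard and Smith (2022) show that values on sets of size $r$ cannot guarantee more than an $r/k$ fraction of the optimum when a general submodular function is maximized over $k$-sets. Balkanski, Rubinstein and Singer (2017) hide a good block of a coverage function among bad blocks that agree with it on small sets. We borrow the idea of a hidden block. Their blocks cover disjoint ground, so at a fixed block size the good block's share vanishes as blocks are added. In our construction, the share that only the hidden block can solve does not depend on the number of blocks.

Recent lower bounds from moments concern comparison search on an ordered domain (Megow, Stein and Verschae, 2026) and stochastic optimization, including selection among independent values (Cristi, Russo and Zhang, 2026). In our setting every marginal is known exactly, and only the dependence among constraints is missing. We know of no earlier tight bounds for this search problem.

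## 3. Problem formulation

We identify a problem instance with its score vector $x\in\{0,1\}^m\setminus\{0\}$, where $x_i=1$ means that constraint $i$ is feasible. Instances are drawn from a distribution $P$. Every score observed before the first success is zero, so a search policy is a possibly random ordering $\sigma$ of $[m]$. Its number of planner calls is
$$T_\sigma(x)=\min\{t:x_{\sigma(t)}=1\}.$$
Its *cost* is $\mathbb E\,T_\sigma$, and $\mathrm{OPT}(P)$ is the least cost of any ordering.

### 3.1 Search with low-order experience

For $1\le r\le m$, the *statistics of order $r$* are the moments $\mathbb E_P\prod_{i\in A}x_i$ with $|A|\le r$. They determine the joint law of any $r$ scores, and the expectation of any polynomial of degree at most $r$.

An *order-$r$ algorithm* maps these statistics to a random ordering, with no limit on computation. Its *competitive ratio* is the supremum over $P$ of its cost divided by $\mathrm{OPT}(P)$. STATIC has order 1. BOX, run on the full library until it succeeds, has order 2.

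All our upper bounds for binary scores use one algorithm, ROBUST. It returns an ordering that minimizes $\max_{P'}\mathbb E_{P'}T_\sigma$, where $P'$ ranges over the distributions with the given statistics.

### 3.2 Illustrative example

For $g\in\{3,\dots,m\}$, let $P_g$ be the following mixture.

| Probability | $x_1$ | $x_2$ | $x_g$ | Every other score, independently |
|---|---|---|---|---|
| $1/10$ | 0 | 0 | 1 | 0 |
| $3/10$ | 1 | 0 | 0 | Bernoulli$(1/3)$ |
| $3/10$ | 0 | 1 | 0 | Bernoulli$(1/3)$ |
| $3/10$ | 1 | 1 | 1 | Bernoulli$(2/3)$ |

All probabilities are rational, so $P_g$ is the row distribution of a finite score matrix. Trying $1,2,g$ always succeeds and costs $3/2$.

The law of $(x_1,x_2)$ does not depend on $g$. For distinct $i,j\ge3$, whether or not one of them is $g$,
$$\mathbb E x_i=\tfrac4{10},\qquad \mathbb E x_1x_i=\mathbb E x_2x_i=\tfrac3{10},\qquad \mathbb E x_ix_j=\tfrac2{10}.$$
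An order-2 algorithm therefore behaves identically for all $g$, and some $g$ has expected position at least $(m-1)/2$ in its ordering. With probability $1/10$ no other constraint is feasible. The cost under this $P_g$ is at least $(m-1)/20$.

## 4. Theoretical analysis of order-$r$ search

We describe a domain by how quickly its instances can be solved when $P$ is known. A *profile* is a nonincreasing function $F:[m]\to[0,1]$ with $F(1)=1$, extended by zero beyond $m$. Let $\mathcal P(F)$ contain the distributions for which some ordering satisfies
$$P(T_\sigma\ge t)\le F(t)\quad\text{for all }t.$$
Such an ordering costs at most $\tau=\sum_tF(t)$. For $\varepsilon\in(0,1/2]$, define
$$k_i=\#\{t:F(t)\ge2^i\varepsilon\},\qquad d=\max\{i\ge 1:k_i\ge i\},\qquad R(F,\varepsilon)=\sum_{i=1}^d\sqrt{\frac{k_i}{i}}.$$

### Theoretical results

**Theorem 1.** *There is an absolute constant $c>0$ such that the following hold for binary scores and solvable instances, for all $m$, $F$ and $\varepsilon\in(0,1/2]$.*

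*(a) If $r\ge22\,R(F,\varepsilon)$, then ROBUST has cost at most $3\tau+4\varepsilon m$ on every $P\in\mathcal P(F)$.*

*(b) If $1\le r\le c\,R(F,\varepsilon)$, then every order-$r$ algorithm has cost at least $c(\tau+\varepsilon m)$ on some $P\in\mathcal P(F)$.*

Informally, statistics of order $R(F,\varepsilon)$ leave about an $\varepsilon$ fraction of instances on which the search is blind. ROBUST knows neither $F$ nor $\varepsilon$, whereas the lower bound allows the algorithm to know both.

**Corollary 2.** *In the same setting, the best competitive ratio of an order-$r$ algorithm is $\Theta(1+m/r^2)$.*

Particular domains can need much less than the order $\sqrt m$ that the corollary requires for a constant ratio. The table evaluates the sum for $\tau/m\le\varepsilon\le1/4$, up to constant factors. Its last column takes $\varepsilon$ proportional to $\tau/m$, with $m/\tau$ large.

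| Profile $F(t)$ | $\tau$ | $R(F,\varepsilon)$ | Order for cost $O(\tau)$ |
|---|---|---|---|
| $\mathbf 1\{t\le k\}$ | $k$ | $\min\{k,\sqrt{k\log(1/\varepsilon)}\}$ | $\min\{k,\sqrt{k\log(m/k)}\}$ |
| $2^{-(t-1)/b}$, $b\ge1$ | $b$ | $\sqrt b\,\log(1/\varepsilon)$ | $\sqrt b\,\log(m/b)$ |
| $t^{-a}$, fixed $a>1$ | $1$ | $\varepsilon^{-1/(2a)}$ | $m^{1/(2a)}$ |

In general, no single quantile determines the answer. Approximate inclusion–exclusion applied at one scale suggests the order $\max_{i\le d}\sqrt{ik_i}$. If $k_i=\lfloor N^2/i\rfloor$ for $i\le N$ and $k_i=0$ afterwards, this maximum is $N$, while $R=\Theta(N\log N)$.

To prove (a), we bound $T_\sigma$ from above by a low-degree polynomial with small expectation. To prove (b), we turn an extrapolation formula for polynomials into arbitrarily many indistinguishable domains.

**Lemma 3 (hiding).** *Let $\psi$ be a signed measure on $\{0,1\}^K\setminus\{0\}$ such that $\sum_w\psi(w)f(w)=f(0)$ for every polynomial $f$ of degree at most $r$. Take $K$ public constraints, followed by $G\ge1$ blocks of $2K$ constraints each. There are nonnegative measures $M_1,\dots,M_G$ on score vectors, with equal moments of orders $0,\dots,r$, such that under $M_g$:*

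1. *the public scores have marginal $\delta_0+2|\psi|$;*
2. *when all public scores are zero, exactly one constraint is feasible, and it is uniform in block $g$.*

The total mass does not depend on $G$, and this produces a cost linear in $m$. We apply the lemma to a product of extrapolation formulas at different scales of $F$, so that their orders add. Appendix A contains the proofs.

## 5. Finding a minimal set

A *cover* is a set of constraints that contains a feasible one with probability one. Kim et al. (2018) speed up BOX by first reducing the library to a small cover of the training instances. That step reads the rows of the score matrix, so our lower bounds do not apply to it. The next result shows that it cannot be carried out from low-order statistics.

**Theorem 4.** *Let scores be binary and $2\le k\le m$. If $P$ has a cover of size $k$, then one can be found from the statistics of order $k$. For every randomized rule that maps statistics of order $k-1$ to at most $b$ constraints, there is a $P$ with a cover of size $k$ on which the output is a cover with probability at most $b/(m-k+1)$.*

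At order $k-1$, a rule that must preserve coverage can thus discard at most $k-1$ constraints in the worst case.

## 6. Graded scores and sampled statistics

Some scores measure partial progress, such as the number of objects packed. Suppose scores lie in $\{0,\frac12,1\}$, every instance has a constraint of score 1, and the cost is the expected number of calls needed to find one. Failures now carry information, so both the algorithm and the optimum may be adaptive. The statistics of order $r$ are the joint laws of all sets of $r$ scores.

**Theorem 5.** *For three-level scores and $1\le r\le m$, the best competitive ratio of an order-$r$ algorithm against the optimal adaptive policy is $\Theta(m/r)$.*

We have so far supplied exact statistics, while BOX computes them from a sample. Sampling fluctuations depend on higher moments and could reveal the hidden block. For large samples we can rule this out.

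**Proposition 6.** *There is an absolute constant $C$ such that, for binary scores and $n\ge Cm^{18r}$, every algorithm that sees only the empirical statistics of order $r$ of $n$ independent training instances has competitive ratio $\Omega(m/r^2)$ on a fresh instance.*

Appendix B proves the results of Sections 5 and 6.

## 7. Discussion and future work

For feasibility scores, statistics of any fixed order improve the worst-case ratio of blind search by only a constant factor. Keeping the rows allows ratio 4. Our results have two main limitations.

### 7.1 Worst-case distributions

The hard distributions are constructed for the purpose and are not Gaussian. They do not conflict with the observed success of BOX. They show that a guarantee explaining this success needs an assumption beyond the existence of a small cover. Finding geometric conditions on planning problems that supply one is open.

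### 7.2 Computation and sample size

ROBUST optimizes over all orderings. We do not know whether Theorem 1(a) can be attained in time polynomial in the number of statistics. The exponent in Proposition 6 is not optimized, and the proposition says nothing about small samples, whose exact statistics may identify the rows.

## Appendix A: Proofs in Section 4

**Proof (Lemma 3).** Let $\lambda_s$ be the uniform law on vectors of weight $s$ in $\{0,1\}^{2K}$. For $0\le u\le K$, put
$$\nu_u=\frac1{2u+1}\sum_{s=0}^{2u}\lambda_s,\qquad \alpha_u=\frac1{u+1}\sum_{s=0}^{u}\lambda_s,\qquad \beta_u=\frac1{u+1}\sum_{s=1}^{u+1}\lambda_s.$$
Then $\nu_0=\alpha_0=\lambda_0$ and $\beta_0=\lambda_1$. For $u\ge1$, both $\alpha_u$ and $\beta_u$ are at most $2\nu_u$ pointwise, so $|\beta_u-\alpha_u|\le2\nu_u$.

For $w\in\{0,1\}^K$, let $Q_w=\delta_w\otimes\nu_{|w|}^{\otimes G}$. Let $\Delta_{w,g}$ be the same product with the factor for block $g$ replaced by $\beta_{|w|}-\alpha_{|w|}$. Define
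$$M_g=(Q_0+\Delta_{0,g})+\sum_{w\ne0}\big(2|\psi(w)|\,Q_w-\psi(w)\Delta_{w,g}\big).$$
The first term is the law of a uniform unit vector in block $g$. The term indexed by $w$ is nonnegative and has mass $2|\psi(w)|$. This proves properties 1 and 2.

To compare moments, we use the symmetrization of Minsky and Papert (1969). Write $(s)_a$ for the falling factorial. A product of $a$ distinct coordinates has mean $(s)_a/(2K)_a$ under $\lambda_s$. The average of this mean over $s=A,\dots,B-1$ is
$$\frac{(B)_{a+1}-(A)_{a+1}}{(a+1)(B-A)(2K)_a},$$
which is a polynomial of total degree $a$ in $(A,B)$. For each of $\nu_u,\alpha_u,\beta_u$, the endpoints are affine in $u$, and $u=|w|$ is linear in $w$.

Hence, if $f$ has degree at most $r$, so does $w\mapsto\int f\,d\Delta_{w,g}$. By the hypothesis on $\psi$, the $\Delta$ terms in $\int f\,dM_g$ cancel. What remains does not depend on $g$. ∎

The next two lemmas are known facts about approximating OR, due to Buhrman et al. (1999). We prove the first in order to fix its constant.

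**Lemma 7.** *For integers $k,L\ge1$, there is a polynomial $u$ of degree at most $2\pi\sqrt{kL}$ with $u(0)=1$ and $0\le u(y)\le4^{-L}$ for $y=1,\dots,k$.*

**Proof.** For $1\le i\le\min(k,L)$, let $N=\lceil\pi\sqrt{k/i}\rceil$ and define
$$u_i(y)=\frac{\sin^2N\theta}{N^2\sin^2\theta},\qquad\text{where } y=\frac{i\sin^2\theta}{\sin^2(\pi/N)}.$$
This is a polynomial in $y$ of degree $N-1\le\pi\sqrt{k/i}$. Every $y\in[0,k]$ corresponds to a real $\theta$, so $0\le u_i\le1$ there. Also $u_i(0)=1$ and $u_i(i)=0$. Since $\sin(\pi/N)\ge2/N$, we have $u_i\le1/4$ on $[i,k]$. Take $u=\prod_iu_i$ and use $\sum_{i\le L}i^{-1/2}\le2\sqrt L$. ∎

**Lemma 8.** *There is an absolute $c_0>0$ with the following property. For integers $2\le L\le K$, some signed measure $\psi$ on $\{0,1\}^K\setminus\{0\}$ has $\|\psi\|_1\le2^L$ and satisfies $\int f\,d\psi=f(0)$ whenever $\deg f<c_0\sqrt{KL}$.*

**Proof.** For $2\le L\le K$, any polynomial within $2^{-L}$ of OR on $\{0,1\}^K$ has degree at least $c_0\sqrt{KL}$ (Buhrman et al., 1999; de Wolf, 2008, Theorem 1). A polynomial $f$ of smaller degree therefore satisfies $|f(0)|\le2^L\max_{w\ne0}|f(w)|$, since otherwise $1-f/f(0)$ would be such an approximation. The Hahn–Banach theorem gives $\psi$. ∎

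We now prove Theorem 1. Put $J=\lfloor\log_2d\rfloor$, and for $0\le j\le J$ let
$$n_j=k_{2^j},\qquad a_j=\sqrt{2^jn_j}.$$
Then $n_j\ge k_d\ge d\ge2^j$. The terms of $R=R(F,\varepsilon)$ are nonincreasing and at least 1. Grouping them dyadically gives
$$R\le\sum_{j=0}^Ja_j\le2R,\qquad d\le R,\qquad\sqrt{k_1}\le R.\tag{1}$$

**Proof (Theorem 1(a)).** Let $\sigma$ witness $P\in\mathcal P(F)$, and write $T=T_\sigma$. Let $U_{k,L}(x)$ be the polynomial of Lemma 7 evaluated at $x_{\sigma(1)}+\dots+x_{\sigma(k)}$. It equals 1 if $T>k$, and lies in $[0,4^{-L}]$ otherwise.

*Short searches.* Following the doubling used in quantum search for the first marked item (see Kothari, 2014), set
$$q=1+\sum_{j\ge0:\,2^j<k_1}2^j\prod_{i=0}^jU_{2^i,1}.$$
Let $l=\lceil\log_2\min(T,k_1)\rceil$. The factors with $i<l$ equal 1, and the others lie in $[0,1/4]$. Hence
$$\min(T,k_1)\le2^l\le q\le2^l+\sum_{j\ge l}2^j4^{-(j-l+1)}=\tfrac32\,2^l\le3T.$$
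The degree of $q$ is at most $2\pi\sqrt{k_1}/(1-2^{-1/2})\le22R$.

*Long searches.* Set
$$p=\prod_{t=1}^d(1-x_{\sigma(t)})\prod_{j=0}^JU_{n_j,2^{j+1}}.$$
By (1), its degree is at most $d+2\sqrt2\,\pi\sum_ja_j\le19R$. It takes values in $[0,1]$, and equals 1 when $T>k_1$.

We claim that $T\le k_i$ implies $p\le4^{-i}$. If $i\le d$, choose $j$ with $2^j\le i<2^{j+1}$. Then $T\le n_j$, and the $j$th factor gives the claim. If $i>d$, then $T\le k_{d+1}\le d$, so $p=0$.

For every $i\ge0$ we have $P(T>k_{i+1})\le F(k_{i+1}+1)<2^{i+1}\varepsilon$. Splitting into the events $T>k_1$ and $k_{i+1}<T\le k_i$ gives
$$\mathbb E_P\,p\le\sum_{i\ge0}2^{i+1}\varepsilon\,4^{-i}=4\varepsilon.$$

*Conclusion.* We have $T\le q+mp$ pointwise, and the right side has degree at most $r$. Every $P'$ with the same statistics as $P$ therefore satisfies
$$\mathbb E_{P'}T_\sigma\le\mathbb E_P(q+mp)\le3\tau+4\varepsilon m.$$
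The ordering chosen by ROBUST has no larger worst case over these $P'$, and $P$ is one of them. ∎

**Proof (Theorem 1(b)).** We force cost $\tau/2$ with one distribution and cost $2^{-13}\varepsilon m/6$ with another. The larger of the two proves the claim for small enough $c$.

For the first, draw $V$ with $\Pr(V\ge t)=F(t)$, and make a single constraint feasible, uniformly among $1,\dots,V$. This distribution lies in $\mathcal P(F)$. Its success probabilities are nonincreasing in the index, so the identity ordering is optimal, with cost $(\tau+1)/2$.

For the second, take $c\le\min(1/1440,c_0/300)$. Since $r\ge1$, we have $R\ge1440$.

*Choosing scales.* Set $n_{J+1}=0$, and call $j\le J$ a *drop* if $n_{j+1}\le\frac34n_j$. In particular, $J$ is a drop. If $j$ is not a drop, then $a_j<\sqrt{2/3}\,a_{j+1}$. Summing geometric series and using (1), the drops have $\sum a_j\ge R/6$.

At most five indices have $n_j<24$, and each of them has $a_j<24$. Let $I$ be the set of drops with $n_j\ge24$. Then
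$$\sum_{j\in I}a_j\ge R/6-120\ge R/12.$$
For $j\in I$, put
$$K_j=\lfloor n_j/12\rfloor,\qquad L_j=\min\{K_j,\max(2,2^{j-2})\}.$$
These satisfy $2\le L_j\le K_j$, $K_j\ge n_j/24$ and $L_j\ge2^j/24$. Consequently
$$\sum_{j\in I}c_0\sqrt{K_jL_j}\ge c_0R/288>r.\tag{2}$$
Along $I$, the numbers $n_j$ shrink by a factor of at most $3/4$ at each step. Also $L_i+1\le3$ for $i\le3$, and $L_i+1\le2^{i-1}$ for $i\ge4$. Thus, for $j\in I$,
$$\sum_{i\in I,\,i\ge j}K_i\le n_j/3,\qquad\sum_{i\in I,\,i\le j}(L_i+1)\le12+2^j.\tag{3}$$
In particular, $K=\sum_{j\in I}K_j$ satisfies $3K\le k_1\le m$.

*Combining scales.* We multiply dual witnesses, as in O'Donnell and Servedio (2010). Split $K$ coordinates into segments of sizes $K_j$, arranged by decreasing $j$. Take $\psi_j$ from Lemma 8 for $(K_j,L_j)$, and set
$$\Psi=\bigotimes_{j\in I}(\delta_0-\psi_j),\qquad\psi=\delta_0-\Psi.$$
By (2), a monomial of degree at most $r$ has degree below $c_0\sqrt{K_jL_j}$ in some segment $j$. Its integral against $\Psi$ is therefore zero. Since $\Psi(0)=1$, the measure $\psi$ satisfies the hypothesis of Lemma 3.

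Apply that lemma with $G=\lfloor(m-K)/(2K)\rfloor\ge1$, making any leftover constraints always infeasible. The blocks contain $2KG\ge m/3$ constraints.

*Checking the profile.* Let $h=2^{-13}\varepsilon$. For $j\in I$, let $E_j$ be the event that all segments preceding segment $j$ are zero. By property 1 and (3),
$$hM_g(E_j)\le2h\prod_{i\in I,\,i\le j}(1+2^{L_i})\le2^{2^j}\varepsilon\le F(n_j).\tag{4}$$
For the largest $j$, this shows that $hM_g$ has total mass at most 1. Obtain a distribution $P_g$ by placing the remaining mass on $(1,0,\dots,0)$. All the $P_g$ have the same statistics of order $r$.

Consider the ordering that tries the public constraints from left to right, and then block $g$.

- If $2\le t\le K$, position $t$ lies in some segment $j$, and $t\le n_j$ by (3). The event $T\ge t$ implies $E_j$ and excludes the added mass. By (4), its probability is at most $F(n_j)\le F(t)$.
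- If $K<t\le3K$, then $P_g(T\ge t)\le h\le F(t)$, because $t\le k_1$.
- If $t>3K$, then $P_g(T\ge t)=0$.

Hence $P_g\in\mathcal P(F)$.

*The cost.* Draw $g$ uniformly. The algorithm's ordering is independent of $g$ and of the instance. With probability $h$, exactly one constraint is feasible and it is uniform among the $2KG\ge m/3$ block constraints. Its expected position is then at least $m/6$. Some $P_g$ therefore forces cost at least $hm/6$. ∎

We record a special case for later use. Take $k=\lceil r^2/c^2\rceil\le m$, $F(t)=\mathbf 1\{t\le k\}$ and $\varepsilon=1/2$, so that $R=\sqrt k$. We call the resulting distributions $P_g$ the *basic family of order $r$*. Each has a cover of size at most $k$, and $h=2^{-14}$.

**Proof (Corollary 2).** If $\lceil r^2/c^2\rceil\le m$, the basic family gives cost $\Omega(m)$ with $\mathrm{OPT}=O(r^2)$. Otherwise $m/r^2=O(1)$, and every ratio is at least 1.

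For the upper bound, let $F$ be the tail of an optimal ordering for $P$, so that $\tau=\mathrm{OPT}(P)$. Markov's inequality gives $k_i\le\tau/(2^i\varepsilon)$, and hence
$$22R\le22\sqrt{\tau/\varepsilon}\sum_{i\ge1}2^{-i/2}\le54\sqrt{\tau/\varepsilon}.$$
Choose $\varepsilon=54^2\tau/r^2$. If $\varepsilon\le1/2$, Theorem 1(a) applies. Otherwise the cost is at most $m\le2\varepsilon m$. In both cases it is $O(\tau(1+m/r^2))$. ∎

## Appendix B: Proofs in Sections 5 and 6

**Proof (Theorem 4).** A $k$-set $S$ is a cover exactly when $\mathbb E\prod_{i\in S}(1-x_i)=0$. Statistics of order $k$ decide this.

For the lower bound, let $w\in\{0,1\}^{k-1}$. Under $Q_w$, the first $k-1$ scores equal $w$ and the others are independent Bernoulli$(|w|/k)$. For $g\in\{k,\dots,m\}$, obtain $\Delta_{w,g}$ from $Q_w$ by replacing the law of coordinate $g$ with $\delta_1-\delta_0$. Set
$$M_g=(Q_0+\Delta_{0,g})+\sum_{w\ne0}\big(kQ_w+(-1)^{|w|}\Delta_{w,g}\big).$$
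This measure is nonnegative, because $1/k\le|w|/k\le1-1/k$ for $w\ne0$.

Let $f$ be a multilinear monomial of degree at most $k-1$. If $f$ omits $x_g$, then $\int f\,d\Delta_{w,g}=0$. Otherwise this integral has degree at most $k-2$ in $w$, so its alternating sum over $\{0,1\}^{k-1}$ vanishes. The normalized measures $P_g$ thus share their statistics of order $k-1$.

The set $\{1,\dots,k-1,g\}$ covers $P_g$. Every cover contains $g$, because $Q_0+\Delta_{0,g}$ is the point mass at the $g$th unit vector. Finally, some $g$ belongs to the rule's output with probability at most $b/(m-k+1)$. ∎

The example of Section 3.2 is the case $k=3$.

**Proof (Theorem 5).** The statistics determine $\mathbb E\min(T,r)$ for every adaptive policy. Choose a policy without repeated calls that minimizes this quantity. Since $T\le(m/r)\min(T,r)$, its ratio is at most $m/r$.

For the lower bound we use coset coding (Ozarow and Wyner, 1984). Let $k=\lceil r^2/c^2\rceil$, $\ell=\lceil\log_2k\rceil$ and $N=8(r+\ell)=O(r)$. We may assume $m\ge2N$, since otherwise $m/r=O(1)$.

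There is an $\ell\times N$ matrix $H$ over $\mathbb F_2$ in which every nonempty sum of rows has weight greater than $r$. Indeed, for a random matrix, Hoeffding's inequality and a union bound give failure probability at most $2^\ell e^{-N/8}<1$.

On $m'=m-N$ constraints, draw $x$ from a member $P_g$ of the basic family of order $r$. If $m'<k$, use a uniform unit vector instead. Label the elements of a cover of size at most $k$ by distinct vectors in $\mathbb F_2^\ell$, and let $a(x)$ be the label of its first feasible element. For a fixed key $v\in\mathbb F_2^\ell$, draw $y$ uniformly subject to $Hy=a(x)+v$. Give the remaining $N$ constraints the scores $y_i/2$.

A policy that knows $(g,v)$ reads $y$, decodes $a(x)$, and succeeds within $N+1$ calls. Given $x$, any $r$ coordinates of $y$ are independent and uniform, by the choice of $H$. The statistics therefore do not depend on $(g,v)$.

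For uniform $(g,v)$, the whole vector $y$ is independent of $(g,x)$ and acts only as a random seed. The last step in the proof of Theorem 1(b) then gives cost at least $2^{-14}m'/6$. The ratio is $\Omega(m/r)$. ∎

**Proof (Proposition 6).** We may assume $k=\lceil4r^2/c^2\rceil\le m$. Take the basic family of order $2r$. Let $\mathcal B$ be the collection of nonempty subsets of $[m]$ of size at most $r$, and let $D=|\mathcal B|\le m^r$. Let $Q$ be uniform on the $D+1$ vectors with at most $r$ zeros. The distribution $P'_g=(1-1/m)P_g+Q/m$ has $\mathrm{OPT}\le k+1$.

Define $z(x)\in\mathbb Z^{\mathcal B}$ by
$$z_Y(x)=\sum_{A\in\mathcal B,\,A\supseteq Y}(-1)^{|A\setminus Y|}\prod_{i\in A}(1-x_i).$$
The sum $Z$ of $z$ over the training instances determines their statistics of order $r$, by Möbius inversion. We have $|z_Y|\le D$. Under $Q$, the law $\mu$ of $z$ is uniform on the origin and the $D$ unit vectors. The laws $\rho_g$ of $z$ under $P_g$ share their first two moments.

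We compare the laws of $Z$ by Lindeberg replacement. Given that $N$ training instances come from $Q$, the law of $Z$ is $\mu^{*N}*\rho_g^{*(n-N)}$. Its $\ell_1$ distance from the law for $g=1$ is at most
$$n\,\|\mu^{*N}*(\rho_g-\rho_1)\|_1.$$

Add $D$ to every coordinate of $z$, which does not change this norm. Translation by $z$ is then a product of at most $2D^2$ unit shifts $\mathrm{Id}+\nabla_Y$, where $\nabla_Y$ is a difference operator. Expand the product. Terms with at most two differences have coefficients of degree at most two in $z$, so they cancel between $\rho_g$ and $\rho_1$. Grouping the other terms by their first three differences leaves at most $\binom{2D^2}{3}$ translated third differences. Splitting $\mu^{*N}$ into three convolution factors gives
$$\|\mu^{*N}*(\rho_g-\rho_1)\|_1\le3D^6\gamma^3,\qquad\gamma=\max_Y\|\nabla_Y\mu^{*\lfloor N/3\rfloor}\|_1.$$

Under $\mu^{*\lfloor N/3\rfloor}$, coordinate $Y$ given the others is $\mathrm{Bin}(L,1/2)$, where $L\sim\mathrm{Bin}(\lfloor N/3\rfloor,2/(D+1))$. Hence
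$$\gamma\le2\,\mathbb E(L+1)^{-1/2}\le2\sqrt{\mathbb E(L+1)^{-1}}\le2\sqrt{3D/N}.$$
We have $N\ge n/(2m)$ except with probability $e^{-n/(8m)}$. The laws of $Z$ under $P'_g$ and $P'_1$ are therefore within total variation distance
$$O\big(D^{15/2}m^{3/2}n^{-1/2}\big)+e^{-n/(8m)},$$
which is at most $1/12$ when $n\ge Cm^{18r}$ and $C$ is large enough.

If the algorithm is trained on $P'_1$, a uniform constraint from a uniform block $g$ has expected position at least $m/6$. Training on $P'_g$ instead changes this by at most $m/12$. Some $P'_g$ thus forces cost at least $(1-1/m)2^{-14}m/12$, while its optimum is $O(r^2)$. ∎
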